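# Second order optimality conditions for optimal control of quasilinear parabolic equations with discontinuous diffusivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box constrained distributed and Neumann boundary control of $\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=Bq$ with mixed boundary conditions in dimension $d\ge2$. The diffusivity $\xi$ lies between two positive constants. It is merely measurable on a closed set $\Sigma$, and locally Lipschitz continuous with one-sided derivatives elsewhere. If $\Sigma\neq\emptyset$, we assume that $\mu$ is symmetric and that the reference state takes values in $\Sigma$ only away from the boundary. Near the points where it does, the heat flux has to be continuous and nonzero, and the data sufficiently regular. We prove that quadratic growth in $L^2$ is equivalent to stationarity together with positivity of an explicit second variation on the critical cone. Each jump of $\xi$ contributes a surface integral to this variation. Examples show that neither this integral nor the nonvanishing of the flux can be omitted.

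*Key words and phrases.* Optimal control, second order optimality conditions, quasilinear parabolic equation, discontinuous diffusivity, hodograph transformation.

## 1. Introduction

The conductivity of a material may jump at the temperature of a phase transition. We derive second order optimality conditions without gap that allow for such jumps. More generally, we allow any measurable dependence on the temperature in a range of values which the optimal state crosses transversally. With state $u$ and control $q$, the problem reads

$$\text{Minimize } J(u,q):=\tfrac12\|u-\hat u\|^2_{L^2((0,T)\times\Omega)}+\tfrac\lambda2\|q\|^2_{L^2(\Lambda,\varrho)},\tag{1.1a}$$

$$\partial_tu-\nabla\cdot\xi(u)\mu\nabla u=Bq\ \text{ in }(0,T)\times\Omega,\qquad u(0)=u_0,\tag{1.1b}$$

$$q\in Q_{ad}.\tag{1.1c}$$

The mixed boundary conditions are part of the weak formulation.

Bonifacius and Neitzel [4, Theorems 4.10–4.12] obtained such conditions for (1.1) under three restrictions: $d\in\{2,3\}$, $\xi\in C^2$ with locally Lipschitz second derivative, and optimal elliptic regularity in $W^{1,p}$ for some $p>d$. Their general Neumann controls are limited to $d=2$. Casas and Chrysafinos [5] treat unbounded smooth coefficients on smooth domains. Hoppe and Neitzel [13] add state constraints, again for smooth $\xi$.

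The closest work on nonsmooth coefficients is by Clason, Nhu and Rösch [9, 10]. It concerns elliptic equations with a continuous, piecewise $C^2$ coefficient. In [10] the curvature term is computed in two dimensions when the gradient of the state does not vanish on the level sets of the kinks. Level set integrals also occur for bang-bang problems [8], and nonsmooth semilinear parabolic problems are studied in [3]. We know of no second order conditions for a discontinuous $\xi$.

Our main results are Theorems 4.6 and 4.7. They characterize quadratic growth, without two-norm discrepancy, when $\xi$ is only measurable on a closed set $\Sigma$ and is locally Lipschitz with one-sided derivatives outside $\Sigma$. For $\Sigma\ne\emptyset$ we require a symmetric $\mu$ and Assumption 4. That assumption says that the *singular isotherms*, on which the reference state takes values in $\Sigma$, are interior and nondegenerate, and that the data are regular near them. It is a hypothesis on the reference state, which we do not derive from the data. It excludes boundary contact and nucleation. Nothing is assumed about competing states. For $\Sigma=\emptyset$ the assumption is void, and the theorems contain those of [4] without the three restrictions above.

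The difficulty appears after the Kirchhoff transformation $w=\Phi(u)$, $\Phi'=\xi$. The expansion of the objective at a state $\bar u$ contains the Taylor remainder $R$ of $\Phi^{-1}$, which is only of first order near a jump of $\xi$. We use the identity

$$R\,\nabla\bar w=\nabla D-(u-\bar u)\nabla(w-\bar w),$$

where the Bregman distance $D$ is of second order for every admissible $\xi$. Where $\nabla\bar w\ne0$, an integration by parts therefore removes $R$. This yields both a Lipschitz estimate for the gradients of competing states and the second variation.

Several classical tools enter. The $L^2$ duality estimate is the one used in [19], and the gradient estimate is a relative entropy argument in the spirit of [11]. The hodograph transformation goes back to [14]; Kriventsov and Soria-Carro [15] applied it to the state equation with two-valued $\xi$. Gaining regularity by dilation in time is Angenent's device [2]. The final contradiction argument follows Casas and Tröltzsch [6, 7].

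Section 2 contains the assumptions, and Section 3 the analysis of the state equation. The optimality conditions are proved in Section 4. Section 5 treats diffusivities with finitely many jumps and gives examples and a stability result. A linear interior estimate is deferred to the appendix.

## 2. Notation and assumptions

### 2.1. Notation

Let $I=(0,T)$ and $\Omega_T=I\times\Omega$. The set $C_D^\infty$ consists of the restrictions to $\Omega$ of smooth functions whose support does not meet $\Gamma_D$. Its closure in $W^{1,p}(\Omega)$ is $W_D^{1,p}$, and $W_D^{-1,p}=(W_D^{1,p'})^*$. We put
$$V=W^{1,2}_D,\qquad W(I)=W^{1,2}(I;V^*)\cap L^2(I;V),\qquad\|\varphi\|_*=\|\varphi\|_{L^\infty(I;L^2)}+\|\varphi\|_{L^2(I;V)}.$$
We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega_T)$, and $\langle\cdot,\cdot\rangle$ for the duality between $L^2(I;V^*)$ and $L^2(I;V)$. The symbol $\nabla$ acts in space only, and $c$ is a generic constant.

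For a relatively open set $O\subset[0,T]\times\mathbb R^d$ let
$$\mathbb L(O)=\bigcap_{p<\infty}L^p_{\rm loc}(O),\qquad\mathbb W(O)=\{k: k,\ \partial_tk,\ \nabla k,\ \nabla^2k\in\mathbb L(O)\}.$$
Boundedness in these spaces means boundedness for each $p$ on each compact subset. A *cut-off in $O$* is a smooth function with compact support in $O$ and values in $[0,1]$. Compact subsets of $O$ may reach $t=0$ and $t=T$.

A pair $r,\ell\in(1,\infty)$ is *admissible* if $\frac1r+\frac d{2\ell}\le1$. For such a pair, the Gagliardo–Nirenberg inequality $\|\varphi^2\|_{L^{\ell'}}\le c\|\varphi\|_V^{d/\ell}\|\varphi\|_{L^2}^{2-d/\ell}$ gives

$$\|\varphi\|_{L^{2r'}(I;L^{2\ell'})}\le c\|\varphi\|_*,\tag{2.1}$$

$$\int_\Omega|F|\varphi^2\le\varepsilon\|\varphi\|_V^2+c_\varepsilon\big(1+\|F\|_{L^\ell}^r\big)\|\varphi\|_{L^2}^2 .\tag{2.2}$$

Suppose that $F\in L^r(I;L^\ell)$, and that $\varphi_n\to\varphi$ in $L^2(\Omega_T)$ with $(\varphi_n)$ bounded in $L^{2r'}(I;L^{2\ell'})$. Approximating $F$ by bounded functions, we obtain

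$$|F|^{1/2}\varphi_n\to|F|^{1/2}\varphi\quad\text{in }L^2(\Omega_T).\tag{2.3}$$

### 2.2. Assumptions

Assumptions 1–3 hold throughout.

**Assumption 1.** *The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts [4, Definition A.1].*

**Assumption 2.** *The matrix $\mu\in L^\infty(\Omega;\mathbb R^{d\times d})$ is uniformly elliptic. The function $\xi\colon\mathbb R\to[\xi_\bullet,\xi^\bullet]$, $\xi_\bullet>0$, is Borel measurable. Outside a closed set $\Sigma$ it is locally Lipschitz continuous and has directional derivatives $\xi'(\sigma;\cdot)$ at every point. If $\Sigma\ne\emptyset$, then $\mu$ is symmetric.*

Define $A=-\nabla\cdot\mu\nabla\colon V\to V^*$, $\Phi(\sigma)=\int_0^\sigma\xi$ and $\beta=\Phi^{-1}$. For $u\in V$ we have $\Phi(u)\in V$ and $\nabla\Phi(u)=\xi(u)\nabla u$. A solution of (1.1b) is thus a function $u\in W(I)$ with
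$$\partial_tu+A\Phi(u)=Bq,\qquad u(0)=u_0.$$

**Assumption 3.** *Let $Q=L^2(\Lambda,\varrho)$ for a measure space $(\Lambda,\varrho)$, and let $Q_{ad}=\{q\in Q: q_a\le q\le q_b\}$ be nonempty, with $q_a,q_b\in L^\infty(\Lambda,\varrho)$. The linear operator $B\colon Q\to L^2(I;V^*)$ is bounded, and $B(Q_{ad})$ is bounded in $L^s(I;W_D^{-1,p})$ for some $p>d$ and $s>\frac{2p}{p-d}$. The initial value $u_0$ is a uniform limit of functions in $C_D^\infty$. Finally, $\lambda>0$ and $\hat u\in L^r(I;L^\ell)$ for an admissible pair with $r,\ell\ge2$.*

**Remark 2.1.** The hypotheses of [4] imply Assumptions 1–3 with $\Sigma=\emptyset$ and $(r,\ell)=(4,2)$. In every dimension, Assumption 3 covers distributed control, where $B$ is extension by zero from $I\times\omega$. It also covers Neumann control on $\Lambda=I\times\Gamma_N$, where $B$ is the adjoint of the trace operator.

The last assumption concerns one control $\bar q\in Q_{ad}$ with state $\bar u$, which is continuous by Proposition 3.2. We set
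$$\bar w=\Phi(\bar u),\qquad K=\{(t,x)\in\overline{\Omega_T}:\bar u(t,x)\in\Sigma\}.$$

**Assumption 4.** *There is a relatively open set $U\subset[0,T]\times\Omega$ containing $K$ with the following properties.*

*(i) The gradient $\nabla\bar w$ is continuous and nowhere zero in $U$.*

*(ii) If $(t,x)\in U$, then $\mu$ is $C^{1,1}$ near $x$. If $(0,x)\in U$, then $\Phi(u_0)$ is $C^{1,1}$ near $x$.*

*(iii) In $U$, the distribution $B\bar q$ is a function $f$. Both $f$ and $\hat u$ belong to $\mathbb L(U)$, together with their first derivatives in $(t,x)$.*

If $K=\emptyset$, we take $U=\emptyset$. Hence $A^*=A$ whenever $U\neq\emptyset$. For Neumann control $f=0$, and for distributed control see Remark 4.8.

**Remark 2.2.** Condition (i) does not restrict $\xi$ on a compact set $\Sigma$, and it allows the isotherms to move. The function $\bar w=H^{-1}(|x|/\sqrt{1+t})$ solves $\partial_t\beta(\bar w)=\Delta\bar w$ if
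$$H''=\Big(\frac{d-1}H+\frac{\beta'H}2\Big)(H')^2.$$
For $H(0)=1$ and small $H'(0)>0$, this equation has a positive $C^{1,1}$ solution with $H'>0$ on any prescribed bounded interval. On a suitable annulus and for small $T$, the Neumann data of $\bar w$ then form a control that satisfies (i) and (ii).

## 3. The quasilinear parabolic state equation

### 3.1. Maximal parabolic regularity of the dual operator

Let $\mathcal D_\ell$ be the domain of $A^*$ in $L^\ell$, and put
$$\mathbb E_{r,\ell}=\{\varphi\in W^{1,r}(I;L^\ell)\cap L^r(I;\mathcal D_\ell):\varphi(T)=0\},\qquad\mathbb E=\mathbb E_{2,2},\qquad P_m=-\partial_t+mA^*.$$
The embedding $\mathcal D_2\hookrightarrow V$ is compact. By the Aubin–Lions lemma, so is $\mathbb E\hookrightarrow L^2(I;V)$.

**Proposition 3.1.** *Let $m\colon\Omega_T\to[\xi_\bullet,\xi^\bullet]$ be measurable.*

*(i) If $m\in C(\bar I;L^\infty)$, then $P_m\colon\mathbb E_{r,\ell}\to L^r(I;L^\ell)$ is an isomorphism for all $r,\ell\in(1,\infty)$. The inverses agree on common arguments. They are bounded uniformly for $m$ in compact subsets of $C(\bar I;L^\infty)$.*

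*(ii) If $\mu$ is symmetric, then $P_m\colon\mathbb E\to L^2(\Omega_T)$ is an isomorphism, and its inverse is bounded independently of $m$.*

*Proof.* (i) Let $m$ first be independent of $t$. Then $mA^*$ is the operator associated with the form of $A^*$ in $L^2(\Omega,dx/m)$. Its semigroup is bounded analytic. Since $\mu$ is real and $V$ is stable under truncation, this semigroup and its adjoint are positive and $L^\infty$-contractive [18, Chapter 2]. The semigroup is therefore contractive on $L^\ell(dx/m)$ for all $\ell\in[1,\infty]$. By Lamberton's theorem [17], bounded analyticity on $L^2$ and this contractivity imply maximal parabolic regularity on $L^\ell$ for $1<\ell<\infty$.

The realization in $L^\ell$ is the part of the $L^2$ realization if $\ell\ge2$, and its closure if $\ell<2$. Its domain is therefore $\mathcal D_\ell$. A norm continuous family of operators with a common domain, each having maximal regularity, has nonautonomous maximal regularity for every $r$ [1, Theorem 7.1]. This proves invertibility. The inverses agree because the spaces are nested, and the uniform bound follows from continuity of inversion.

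(ii) For $\varphi\in\mathbb E$ we have $(-\partial_t\varphi,A\varphi)=\frac12\int_\Omega\mu\nabla\varphi(0)\cdot\nabla\varphi(0)\ge0$. Hence $\xi_\bullet\|A\varphi\|_2\le\|P_m\varphi\|_2$, and so $\|\varphi\|_{\mathbb E}\le c\|P_m\varphi\|_2$. The method of continuity, starting from a constant $m$, completes the proof. □

### 3.2. Existence and uniqueness

**Proposition 3.2.** *For each $q\in Q_{ad}$, equation (1.1b) has exactly one solution $S(q)$. The set $S(Q_{ad})$ is relatively compact in $C(\overline{\Omega_T})$. If $q_n\rightharpoonup q$, then $S(q_n)\to S(q)$ uniformly. Moreover,*

$$\|S(q_1)-S(q_2)\|_2\le c\|q_1-q_2\|_Q.\tag{3.1}$$

*Proof.* Consider the linear problems $\partial_tu-\nabla\cdot m\mu\nabla u=Bq$, $u(0)=u_0$, with $q\in Q_{ad}$ and measurable $m$ with values in $[\xi_\bullet,\xi^\bullet]$. Their solutions are bounded in $W(I)$.

By [20, Theorem 2.13], for zero initial value and right-hand sides in a bounded subset of $L^s(I;W_D^{-1,p})$, the solutions are bounded in a Hölder space on $\Omega_T$, uniformly in $m$. An initial value in $C_D^\infty$ can be subtracted. By the maximum principle, a change of $u_0$ changes the solution by at most its supremum norm. All these solutions therefore lie in one compact convex set $\mathcal C\subset C(\overline{\Omega_T})$. So does every solution of (1.1b).

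For continuous $\xi$, Schauder's theorem in $\mathcal C$ gives a solution. In general we mollify $\xi$. A subsequence of the corresponding solutions $u_n$ converges uniformly, and weakly in $W(I)$, to some $u$. The Kirchhoff transforms converge to $\Phi(u)$ uniformly, and hence weakly in $L^2(I;V)$. Thus $u$ solves (1.1b).

Let $u_1,u_2$ be solutions for $q_1,q_2$, and introduce the *secant coefficient*
$$m=\int_0^1\xi(u_2+\theta(u_1-u_2))\,d\theta .$$
Then $\Phi(u_1)-\Phi(u_2)=m(u_1-u_2)$, so that

$$(u_1-u_2,P_m\varphi)=\langle B(q_1-q_2),\varphi\rangle\qquad\forall\varphi\in\mathbb E.\tag{3.2}$$

The operators $P_m^{-1}\colon L^2(\Omega_T)\to\mathbb E$ are uniformly bounded. For symmetric $\mu$ this is Proposition 3.1(ii). Otherwise $\xi$ is continuous, $m$ ranges in a compact subset of $C(\overline{\Omega_T})$, and part (i) applies. Choosing $\varphi=P_m^{-1}(u_1-u_2)$ gives uniqueness and (3.1). The statement on weak convergence follows from compactness and uniqueness. □

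### 3.3. Regularity near the singular isotherms

We fix $\bar q\in Q_{ad}$ and define $\bar m=\xi(\bar u)$, the *adjoint state* $z$, and a function $g$ by

$$z=P_{\bar m}^{-1}(\bar u-\hat u)\in\mathbb E,\qquad g=\bar mA^*z=\partial_tz+\bar u-\hat u.\tag{3.3}$$

For the rest of this section, Assumption 4 holds.

**Lemma 3.3.** *(i) We have $\bar w,z\in\mathbb W(U)$. This does not use the derivatives of $f$ and $\hat u$.*

*(ii) The functions $\sqrt{t(T-t)}\,\nabla\partial_t\bar w$ and $\sqrt{t(T-t)}\,\nabla\partial_tz$ belong to $\mathbb L(U)$.*

*Proof. Step 1: Strong solutions.* Take a cylinder $I_0\times\mathcal B$ with compact closure in $U$. For $t,t+\tau\in I_0$, the means $w_\tau(t)=\tau^{-1}\int_t^{t+\tau}\bar w$ satisfy
$$m_\tau^{-1}\partial_tw_\tau+Aw_\tau=f_\tau\quad\text{in }\mathcal B .$$
Here $f_\tau$ is the corresponding mean of $f$, and $m_\tau$ is the secant coefficient of $\bar u(t+\tau)$ and $\bar u(t)$.

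Test with $\zeta^2\partial_tw_\tau$, where $\zeta\in C_c^\infty(\mathcal B)$. Since $\mu$ is symmetric and $\nabla w_\tau$ is uniformly bounded, $\zeta\partial_tw_\tau$ is bounded in $L^2$ as $\tau\to0$. Hence $\partial_t\bar w$, $\partial_t\bar u$ and $A\bar w$ lie in $L^2_{\rm loc}(U)$. Interior elliptic regularity gives $\nabla^2\bar w,\nabla^2z\in L^2_{\rm loc}(U)$.

*Step 2: Hodograph transformation.* Fix $(t_0,x_0)\in U$ and number the coordinates so that $\partial_d\bar w(t_0,x_0)\ne0$. The map $\Psi(t,x)=(t,x',\bar w(t,x))$ is a homeomorphism of a neighbourhood onto a cylinder $O=I_0\times\mathcal B$. We choose $I_0$ to contain $0$ or $T$ only if that point is $t_0$.

The inverse has the form $(t,y)\mapsto(t,y',H(t,y))$. The functions $H$ and $\nabla H$ are continuous, and we may assume that $\nabla H$ and $1/\partial_dH$ are bounded. Composition with $\Psi$ preserves null sets and local $L^p$ spaces. Since $\xi$ is continuous outside $\Sigma$, it follows that

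$$\bar u(t,x)\text{ is a Lebesgue point of }\xi\text{ for almost all }(t,x)\in\Omega_T.\tag{3.4}$$

Mollifications of $\bar w$, after reflection at $t=0,T$, converge locally uniformly together with their gradients. This justifies the chain rule below, and shows that $\partial_tH,\nabla^2H\in L^2_{\rm loc}(O)$.

Let $M$ be the Jacobian of $x\mapsto(x',\bar w)$, whose last row is $(-\nabla'H,1)/\partial_dH$. Put
$$a=M\mu M^{\top},\qquad\nu_k=\sum_i\partial_i\mu_{ik},\qquad b(y)=1/\xi(\beta(y_d)),\qquad L_\pm=\pm b\,\partial_t-a:\nabla^2,$$
and regard all data as functions of $(t,y)$. The matrix $a$ is continuous and positive definite. The coefficient $b$ is only measurable, but it does not depend on time. For a function $k$ on $O$,
$$\partial_t(k\circ\Psi)=\partial_tk+\partial_dk\,\partial_t\bar w,\qquad-A(k\circ\Psi)=a:\nabla^2k+\nu'\cdot\nabla'k-\partial_dk\,A\bar w .$$
Furthermore, $A\bar w=f-b\,\partial_t\bar w$ and $\partial_t\bar w=-\partial_tH/\partial_dH$. Taking $k=H$, for which $k\circ\Psi=x_d$, gives

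$$L_+H=\nu'\cdot\nabla'H-f\,\partial_dH-\nu_d.\tag{3.5}$$

We apply Lemma A.1(i) to $H$. If $t_0=0$, we apply it instead to $H-H(0,\cdot)$, noting that $H(0,\cdot)$ is locally $C^{1,1}$. We obtain $H\in\mathbb W(O)$.

The function $Z=z\circ\Psi^{-1}$ now satisfies $\partial_tZ,\nabla^2Z\in L^{3/2}_{\rm loc}(O)$. It vanishes at $t=T$ if $t_0=T$, and it solves

$$L_-Z=\nu'\cdot\nabla'Z-\Big(f+2b\frac{\partial_tH}{\partial_dH}\Big)\partial_dZ+b\,(\beta(y_d)-\hat u).\tag{3.6}$$

Lemma A.1(i) gives $Z\in\mathbb W(O)$. Transforming back proves (i).

*Step 3: Dilation in time.* Let $t_*=T$ if $t_0=T$, and $t_*=\inf I_0$ otherwise. For $0<\tau\le\frac12$ put
$$k^\tau(t,y)=k(t-\tau(t-t_*),y),\qquad\delta_\tau k=(k^\tau-k)/\tau .$$
Let $\mathcal F$ be the set of all $k\in\mathbb L(O)$ for which $(\delta_\tau k)_\tau$ is bounded in $\mathbb L(O)$. It is an algebra, and it is closed under composition with Lipschitz functions. It contains every $k$ with $k,\partial_tk\in\mathbb L(O)$. In particular, it contains $b$, $\beta(y_d)$, $H$, $Z$, $\mu$, $\nu$, $f$ and $\hat u$. Moreover, $k\in\mathcal F$ implies $(t-t_*)\partial_tk\in\mathbb L(O)$.

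Because $b$ does not depend on time, an equation $L_\pm k=G$ implies

$$L_\pm\delta_\tau k=(\delta_\tau a-a^\tau):\nabla^2k^\tau+\delta_\tau G-G^\tau.\tag{3.7}$$

For (3.5), the right-hand side of (3.7) is bounded by $F_\tau(1+|\nabla\delta_\tau H|)$, with $(F_\tau)$ bounded in $\mathbb L(O)$. If $t_0=0$, then $\delta_\tau H(0,\cdot)=0$. By Lemma A.1(ii), $(\delta_\tau H)$ is bounded in $\mathbb W(O)$. Since $\partial_t\delta_\tau H=\delta_\tau\partial_tH-(\partial_tH)^\tau$, we conclude that $\partial_tH,\nabla H,\nabla^2H\in\mathcal F$.

All coefficients of (3.6), including $a$, now belong to $\mathcal F$. If $t_0=T$, then $\delta_\tau Z(T,\cdot)=0$. The same argument therefore gives $\nabla^2Z\in\mathcal F$.

Thus $(t-t_*)\nabla^2k\in\mathbb L(O)$ for $k=\partial_tH$ and $k=\partial_tZ$. On balls we have $\|\nabla k\|^2_{L^p}\le c\|k\|_{L^p}\|k\|_{W^{2,p}}$, and hence $|t-t_*|^{1/2}\nabla k\in\mathbb L(O)$. The formulas $\partial_t\bar w=-\partial_tH/\partial_dH$ and $\partial_tz=\partial_tZ+\partial_dZ\,\partial_t\bar w$ yield (ii). □

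Fix a cut-off $\chi$ in $U$ which equals one near $K$, and let $\chi_0=1-\chi$. The compact set $\bar u(\operatorname{supp}\chi_0)$ does not meet $\Sigma$. We choose a Lipschitz function $\tilde\xi\colon\mathbb R\to[\xi_\bullet,\xi^\bullet]$ that agrees with $\xi$ on a neighbourhood of this set. Define the vector fields

$$X=\chi g\,\frac{\nabla\bar w}{|\nabla\bar w|^2},\qquad Y=\partial_t\bar w\,\frac{\nabla\bar w}{|\nabla\bar w|^2}\quad\text{in }U,\tag{3.8}$$

and extend $X$ by zero.

**Corollary 3.4.** *We have $g\in L^r(I;L^\ell)$ for the pair in Assumption 3. On compact subsets of $U$, the functions $|X|^2$, $|Y|^2$, $|\nabla X|$ and $|\nabla Y|$ belong to $L^{3/2}(I;L^{2d})$. The pair $(3/2,2d)$ is admissible.*

*Proof.* The function $\chi_0z$ lies in $\mathbb E$. The difference $P_{\tilde\xi(\bar u)}(\chi_0z)-\chi_0(\bar u-\hat u)$ is supported in $\operatorname{supp}\chi$ and bounded by $c(|z|+|\nabla z|)$. Lemma 3.3(i) and Proposition 3.1(i) give $\partial_t(\chi_0z)\in L^r(I;L^\ell)$. As $\partial_t(\chi z)$ lies in every $L^p(\Omega_T)$, the first claim follows.

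By Lemma 3.3, the fields $X,Y$ lie in $\mathbb L(U)$, and so do their gradients after multiplication by $\sqrt{t(T-t)}$. Since $(t(T-t))^{-1/2}\in L^{7/4}(I)$, Hölder's inequality gives the second claim. □

### 3.4. Lipschitz estimates

For $q\in Q_{ad}$ we write $u=S(q)$, $w=\Phi(u)$, and
$$e=u-\bar u,\qquad h=w-\bar w,\qquad R=e-h/\bar m,$$
$$D=\int_{\bar w}^w(\beta(\sigma)-\bar u)\,d\sigma,\qquad E=\int_{\bar u}^u(\Phi(\sigma)-\bar w)\,d\sigma .$$
The quantities $e^2$, $h^2$, $D$ and $E$ are pointwise comparable, with constants depending only on $\xi_\bullet$ and $\xi^\bullet$.

**Lemma 3.5.** *For almost all $t$, and every vector field $F\in W^{1,2}(\Omega;\mathbb R^d)$ with compact support,*

$$\int_\Omega R\,F\cdot\nabla\bar w=-\int_\Omega\big(D\,\nabla\cdot F+e\,F\cdot\nabla h\big).\tag{3.9}$$

*Proof.* The states are bounded, so $D(t)\in W^{1,2}(\Omega)$. Using $\nabla\bar u=\nabla\bar w/\bar m$, we get
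$$\nabla D=e\nabla w-h\nabla\bar u=e\nabla h+R\nabla\bar w .$$
Multiply by $F$ and integrate by parts. □

**Proposition 3.6.** *(i) For each cut-off $\zeta$ in $U$ there is $c$ such that $\|\zeta h\|_*\le c\|q-\bar q\|_Q$ for all $q\in Q_{ad}$.*

*(ii) For each admissible pair, $\|e\|_{L^{2r'}(I;L^{2\ell'})}\le c\|q-\bar q\|_Q$ for all $q\in Q_{ad}$ sufficiently close to $\bar q$ in $Q$.*

*Proof.* (i) If $u\in C^1(\bar I;V)$, then in $U$
$$\partial_tE=h\,\partial_tu-e\,\partial_t\bar w=h\,\partial_te-R\,\partial_t\bar w .$$
Approximate a general $u$ in $W(I)$ by such functions. Their Kirchhoff transforms converge weakly in $L^2(I;V)$, so we may pass to the limit in the integrated identity. With the equation for $e$ and $E(0)=0$, this gives

$$\int_\Omega\zeta^2E\,(t)+\int_0^t\!\!\int_\Omega\mu\nabla h\cdot\nabla(\zeta^2h)=\langle B(q-\bar q),1_{(0,t)}\zeta^2h\rangle+\int_0^t\!\!\int_\Omega\big(E\,\partial_t(\zeta^2)-\zeta^2R\,\partial_t\bar w\big).$$

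We have $\mu\nabla h\cdot\nabla(\zeta^2h)=\mu\nabla(\zeta h)\cdot\nabla(\zeta h)-h^2\mu\nabla\zeta\cdot\nabla\zeta$. Since $\partial_t\bar w=Y\cdot\nabla\bar w$, identity (3.9) with $F=\zeta^2Y$ and Young's inequality yield
$$\Big|\int_\Omega\zeta^2R\,\partial_t\bar w\Big|\le\varepsilon\|\zeta h\|_V^2+c_\varepsilon\int_\Omega\big(|\nabla Y|+|Y|^2\big)(\zeta h)^2+c_\varepsilon\|h\|_{L^2}^2 .$$
We estimate the middle term by (2.2) and Corollary 3.4, and absorb the gradient terms. Gronwall's inequality then gives $\|\zeta h\|_*\le c(\|q-\bar q\|_Q+\|h\|_2)$. Now use (3.1).

(ii) For $\chi e$ the estimate follows from (i) and (2.1). It remains to estimate $\chi_0e$.

If $q$ is close to $\bar q$, then $e$ is uniformly small. Hence $\chi_0h=\tilde m\chi_0e$, where $\tilde m$ is the secant coefficient of $u$ and $\bar u$ formed with $\tilde\xi$. These $\tilde m$ lie in a compact subset of $C(\overline{\Omega_T})$. We have $\partial_t(\chi_0e)+A(\chi_0h)=F$, where
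$$\langle F,\varphi\rangle=\langle B(q-\bar q),\chi_0\varphi\rangle+(e\,\partial_t\chi_0,\varphi)+\big(h,\ \mu\nabla\chi_0\cdot\nabla\varphi+\nabla\cdot(\varphi\mu\nabla\chi_0)\big).$$
Here we have integrated by parts on $\operatorname{supp}\chi$, where $\mu$ is Lipschitz and symmetric. By (3.1), $\|F\|_{L^2(I;V^*)}\le c\|q-\bar q\|_Q$.

The solution of $\partial_te_1+Ae_1=F$, $e_1(0)=0$, therefore satisfies $\|e_1\|_*\le c\|q-\bar q\|_Q$. Moreover,
$$(\chi_0e,P_{\tilde m}\varphi)=(e_1,-\partial_t\varphi+A^*\varphi)\qquad\forall\varphi\in\mathbb E .$$
Choose $\varphi=P_{\tilde m}^{-1}G$ with bounded $G$, and apply Proposition 3.1(i) with the exponents conjugate to $2r'$ and $2\ell'$. By duality, the norm of $\chi_0e$ in $L^{2r'}(I;L^{2\ell'})$ is at most $c$ times that of $e_1$. Inequality (2.1) completes the proof. □

## 4. Optimal control problem

With $j(q)=J(S(q),q)$, problem (1.1) becomes

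$$\text{Minimize } j(q)\text{ subject to }q\in Q_{ad}.\tag{P}$$

It has a global solution by Proposition 3.2 and the direct method. Local solutions are understood in the norm of $Q$. We keep the notation of Section 3 for a fixed $\bar q\in Q_{ad}$.

### 4.1. Differentiability of the control-to-state mapping

The tangent cone at $\bar q$ is
$$\mathcal T_{\bar q}=\{\eta\in Q:\ \eta\ge0\text{ where }\bar q=q_a,\ \ \eta\le0\text{ where }\bar q=q_b\}.$$

**Definition 4.1.** A sequence $(\tau_n,\eta_n)$ *approximates* $\eta$ if $0<\tau_n\to0$, $\eta_n\rightharpoonup\eta$ in $Q$, and $q_n:=\bar q+\tau_n\eta_n\in Q_{ad}$.

In this case $\eta\in\mathcal T_{\bar q}$. Conversely, let $\Pi$ be the pointwise projection onto $[q_a,q_b]$. Every $\eta\in\mathcal T_{\bar q}$ is approximated, for any $0<\tau_n\to0$, by

$$\eta_n=\tau_n^{-1}\big(\Pi(\bar q+\tau_n\eta)-\bar q\big),\qquad|\eta_n|\le|\eta|,\qquad\eta_n\to\eta\text{ in }Q.\tag{4.1}$$

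The *linearized state* of $\eta$ is the unique $v\in L^2(\Omega_T)$ with

$$(v,P_{\bar m}\varphi)=\langle B\eta,\varphi\rangle\qquad\forall\varphi\in\mathbb E.\tag{4.2}$$

We put $\psi=\bar mv$, so that (4.2) is the very weak form of $\partial_tv+A\psi=B\eta$, $v(0)=0$. Quantities belonging to $q_n$ carry the index $n$, and we set $v_n=e_n/\tau_n$ and $\psi_n=h_n/\tau_n$.

**Lemma 4.2.** *Let Assumption 4(i) hold, and let $(\tau_n,\eta_n)$ approximate $\eta$. Then $v_n\to v$ and $\psi_n\to\psi$ in $L^2(\Omega_T)$.*

*Proof.* We have $\psi_n=m_nv_n$ with the secant coefficients $m_n$ of $u_n$ and $\bar u$. Property (3.4) uses only Assumption 4(i), and $u_n\to\bar u$ uniformly. Hence $m_n\to\bar m$ almost everywhere and boundedly. By (3.1), $(v_n)$ is bounded. Passing to the limit in (3.2) shows that $v_n\rightharpoonup v$.

The functions $\varphi_n=P_{m_n}^{-1}v_n$ are bounded in $\mathbb E$, and every weak limit point $\varphi$ solves $P_{\bar m}\varphi=v$. By compactness, $\varphi_n\to\varphi=P_{\bar m}^{-1}v$ in $L^2(I;V)$. Therefore
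$$\|v_n\|_2^2=\langle B\eta_n,\varphi_n\rangle\to\langle B\eta,\varphi\rangle=\|v\|_2^2,$$
and both sequences converge strongly. □

### 4.2. First order optimality conditions

Put $j'(\bar q)\eta=(\lambda\bar q+B^*z,\eta)_Q$. The following identity does not require Assumption 4.

**Lemma 4.3.** *For all $q\in Q_{ad}$,*

$$j(q)-j(\bar q)=j'(\bar q)(q-\bar q)+\tfrac\lambda2\|q-\bar q\|_Q^2+\tfrac12\|e\|_2^2+(g,R).\tag{4.3}$$

*Proof.* Testing the equation for $e$ with $z$ gives
$$(-\partial_tz,e)+(g,h/\bar m)=\langle B(q-\bar q),z\rangle .$$
Since $\bar u-\hat u=g-\partial_tz$, we obtain $(\bar u-\hat u,e)=\langle B(q-\bar q),z\rangle+(g,R)$. Now expand the squares in $J$. □

**Lemma 4.4.** *If $\bar q$ is a local solution of (P) and Assumption 4(i) holds, then*

$$j'(\bar q)(q-\bar q)\ge0\qquad\forall q\in Q_{ad}.\tag{4.4}$$

*Equivalently, $\bar q=\Pi(-B^*z/\lambda)$.*

*Proof.* Apply (4.3) to $q_n=\bar q+\tau_n(q-\bar q)$ and divide by $\tau_n$. By Lemma 4.2, $R_n/\tau_n=v_n-\psi_n/\bar m\to0$ in $L^2(\Omega_T)$. □

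### 4.3. Second order optimality conditions

Let Assumption 4 hold and let $\eta\in\mathcal T_{\bar q}$. Proposition 3.6 and Lemma 4.2 show that $v\in L^{2r'}(I;L^{2\ell'})$ for all admissible pairs, and that $\|\zeta\psi\|_*<\infty$ for all cut-offs $\zeta$ in $U$. By Corollary 3.4 we may therefore define the *second variation*

$$\mathcal Q(\eta)=\lambda\|\eta\|_Q^2+\int_{\Omega_T}\Big(v^2-\chi_0\,\xi'(\bar u;v)\,v\,A^*z-\frac{\nabla\cdot(\psi^2X)}{\xi(\bar u)}\Big).\tag{4.5}$$

No derivative of $\xi$ is evaluated on $\Sigma$. The next result shows in particular that $\mathcal Q$ does not depend on $\chi$.

**Proposition 4.5.** *Let Assumption 4 hold, and let $(\tau_n,\eta_n)$ approximate $\eta$. Then*

$$\frac2{\tau_n^2}\big(j(q_n)-j(\bar q)-\tau_nj'(\bar q)\eta_n\big)=\mathcal Q(\eta)+\lambda\big(\|\eta_n\|_Q^2-\|\eta\|_Q^2\big)+o(1).\tag{4.6}$$

*Proof.* In view of (4.3) and Lemma 4.2, it suffices to find the limit of $\tau_n^{-2}(g,R_n)$. We may argue along subsequences, and so assume that $v_n\to v$ and $\psi_n\to\psi$ almost everywhere.

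By Proposition 3.6(ii), both sequences are bounded in $L^{2r'}(I;L^{2\ell'})$ for every admissible pair. Hence (2.3) applies to them with the weights $g$, $\nabla\cdot X$ and $|X|^2$. We split
$$g=\chi_0g+X\cdot\nabla\bar w .$$

*Step 1: The regular part.* We have
$$\frac{\chi_0gR_n}{\tau_n^2}=-\chi_0\,A^*z\;v_n\int_0^1\frac{\xi(\bar u+\theta\tau_nv_n)-\xi(\bar u)}{\tau_n}\,d\theta .$$
For large $n$, we may replace $\xi$ here by the Lipschitz function $\tilde\xi$. The expression is thus bounded by $c|g|v_n^2$, which converges in $L^1(\Omega_T)$. Almost everywhere it converges to $-\frac12\chi_0\,\xi'(\bar u;v)\,v\,A^*z$. By generalized dominated convergence, the integrals converge as well.

*Step 2: The singular part.* Lemma 3.5 gives
$$\tau_n^{-2}(X\cdot\nabla\bar w,R_n)=-\int_{\Omega_T}\big(\tau_n^{-2}D_n\,\nabla\cdot X+v_nX\cdot\nabla\psi_n\big).$$
By (3.4), $\beta$ is differentiable at $\bar w(t,x)$, with derivative $1/\bar m(t,x)$, for almost all $(t,x)$. Hence
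$$\tau_n^{-2}D_n=\psi_n\int_0^1\frac{\beta(\bar w+\theta\tau_n\psi_n)-\beta(\bar w)}{\tau_n}\,d\theta\ \to\ \frac{\psi^2}{2\bar m}\quad\text{a.e.}$$
Since $\tau_n^{-2}D_n\le c\psi_n^2$, the first term converges as in Step 1.

In the second term, $v_nX\to vX$ strongly in $L^2(\Omega_T)$ by (2.3). Also $\nabla\psi_n\rightharpoonup\nabla\psi$ in $L^2(\operatorname{supp}\chi)$ by Proposition 3.6(i). As $v=\psi/\bar m$, the limit of the singular part is
$$-\int_{\Omega_T}\frac1{\bar m}\Big(\tfrac12\psi^2\,\nabla\cdot X+\psi X\cdot\nabla\psi\Big)=-\frac12\int_{\Omega_T}\frac{\nabla\cdot(\psi^2X)}{\bar m}.\qquad\square$$

The *critical cone* is $C_{\bar q}=\{\eta\in\mathcal T_{\bar q}:j'(\bar q)\eta=0\}$.

**Theorem 4.6.** *Let Assumptions 1–3 hold, and let $\bar q$ be a local solution of (P) that satisfies Assumption 4. Then (4.4) holds, and $\mathcal Q(\eta)\ge0$ for all $\eta\in C_{\bar q}$.*

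*More generally, suppose that $\delta\ge0$ and that*

$$j(q)\ge j(\bar q)+\tfrac\delta2\|q-\bar q\|_Q^2\tag{4.7}$$

*for all $q\in Q_{ad}$ near $\bar q$ in $Q$. Then $\mathcal Q(\eta)\ge\delta\|\eta\|_Q^2$ for all $\eta\in C_{\bar q}$.*

*Proof.* Lemma 4.4 gives (4.4). Consequently $(\lambda\bar q+B^*z)\eta\ge0$ almost everywhere for $\eta\in\mathcal T_{\bar q}$, and this product vanishes if $\eta\in C_{\bar q}$. The directions (4.1) then satisfy $j'(\bar q)\eta_n=0$, because $|\eta_n|\le|\eta|$. Insert (4.7) into (4.6) and let $n\to\infty$. □

**Theorem 4.7.** *Let Assumptions 1–3 hold, and let $\bar q\in Q_{ad}$ satisfy Assumption 4. The following statements are equivalent.*

*(a) There are $\delta,\varepsilon>0$ such that (4.7) holds for all $q\in Q_{ad}$ with $\|q-\bar q\|_Q\le\varepsilon$.*

*(b) There are $\delta,\varepsilon>0$ such that (4.7) holds for all $q\in Q_{ad}$ with $\|S(q)-\bar u\|_2\le\varepsilon$.*

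*(c) Inequality (4.4) holds, and $\mathcal Q(\eta)>0$ for all $\eta\in C_{\bar q}\setminus\{0\}$.*

*(d) Inequality (4.4) holds, and there is $\delta>0$ with $\mathcal Q(\eta)\ge\delta\|\eta\|_Q^2$ for all $\eta\in C_{\bar q}$.*

*Proof.* By (3.1), (b) implies (a). By Theorem 4.6, (a) implies (d), which implies (c).

Suppose that (c) holds and (b) fails. Then there are $q_n\in Q_{ad}$ such that, with $\tau_n=\|q_n-\bar q\|_Q>0$,
$$\|e_n\|_2\le\frac1n,\qquad j(q_n)<j(\bar q)+\frac{\tau_n^2}{2n}.$$
From (4.3) and (4.4) we obtain $(\lambda-1/n)\tau_n^2\le2|(g,R_n)|\le c/n$. Hence $\tau_n\to0$.

Along a subsequence, $\eta_n=(q_n-\bar q)/\tau_n\rightharpoonup\eta\in\mathcal T_{\bar q}$, with $\|\eta\|_Q\le1$. Proposition 4.5 yields
$$\frac2{\tau_n}\,j'(\bar q)\eta_n+\mathcal Q(\eta)+\lambda\big(1-\|\eta\|_Q^2\big)\le o(1).$$
The first term is nonnegative by (4.4), so it is bounded. Therefore $j'(\bar q)\eta=0$, that is, $\eta\in C_{\bar q}$. Moreover, $\mathcal Q(\eta)+\lambda(1-\|\eta\|_Q^2)\le0$. This contradicts $\lambda>0$ if $\eta=0$, and it contradicts (c) otherwise. □

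**Remark 4.8.** Consider distributed control with $U\subset[0,T]\times\omega$, and let $q_a,q_b$ be Lipschitz continuous on $U$. If $\bar q$ is a local solution or satisfies (4.4), then $f=\Pi(-z/\lambda)$ in $U$. By Lemma 3.3(i), the first derivatives of $f$ lie in $\mathbb L(U)$. The requirement on $f$ in Assumption 4(iii) then follows from the other conditions.

**Remark 4.9.** If $\Sigma=\emptyset$ and $\xi\in C^1$, then
$$\mathcal Q(\eta)=\lambda\|\eta\|_Q^2+\int_{\Omega_T}\big(1-\xi'(\bar u)A^*z\big)v^2 .$$
In the setting of [4], this equals $j''(\bar q)\eta^2$. Indeed, by [4, Proposition 4.9], both are the limit of the left-hand side of (4.6) along (4.1).

## 5. Application to diffusivities with jumps

For finitely many jumps, the last term in (4.5) splits into a volume integral and surface integrals.

**Corollary 5.1.** *Let Assumptions 1–4 hold with $\Sigma=\{\sigma_1,\dots,\sigma_N\}$. Suppose that $\xi$ is $C^1$ up to the endpoints on each component of $\mathbb R\setminus\Sigma$. With $\Gamma_i(t)=\{x:\bar u(t,x)=\sigma_i\}$, we have for $\eta\in\mathcal T_{\bar q}$*

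$$\begin{aligned}\mathcal Q(\eta)={}&\lambda\|\eta\|_Q^2+\int_{\Omega_T}\big(1-\xi'(\bar u)Az\big)v^2\\&+\sum_{i=1}^N\Big(\frac1{\xi(\sigma_i+)}-\frac1{\xi(\sigma_i-)}\Big)\int_I\int_{\Gamma_i(t)}\frac{g\,\psi^2}{|\nabla\bar w|}\,d\mathcal H^{d-1}\,dt.\end{aligned}\tag{5.1}$$

*Proof.* The sets $\Gamma_i(t)$ are compact $C^1$ hypersurfaces with normal $\nabla\bar w/|\nabla\bar w|$. For almost all $t$, the field $\psi^2X$ lies in $W^{1,1}(\Omega)$ and has compact support. We apply the divergence theorem to the last term of (4.5) in the regions between these hypersurfaces.

The boundary terms give the sum in (5.1). The volume term is
$$\psi^2X\cdot\nabla\big(1/\xi(\bar u)\big)=-\chi\,\xi'(\bar u)\,v^2Az,$$
which combines with the term containing $\chi_0$. □

The following example shows that the surface integral can decide optimality, and that the condition $\nabla\bar w\ne0$ cannot simply be dropped.

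**Example 5.2.** Let $\Omega=\{|x|<4\}$, $\Gamma_N=\emptyset$ and $A=-\Delta$, and let $B$ be the identity on $L^2(\Omega_T)$. Take $\xi=1$ on $(-\infty,1]$ and $\xi=\frac12$ on $(1,\infty)$, so that $\beta(\sigma)=\sigma+(\sigma-1)^+$.

Choose a time independent $\bar w\in C_c^\infty(\{|x|<3\})$ with $\bar w<1$ for $|x|\ge2$. For $|x|\le2$ let either
$$\text{(A)}\quad\bar w=2-|x|^2\qquad\text{or}\qquad\text{(B)}\quad\bar w=1-|x|^{2d}.$$
Put $u_0=\bar u=\beta(\bar w)$ and $\bar q=-\Delta\bar w$. Let $q_a=\bar q-\eta_0$ and $q_b=\bar q+\eta_0$, where $\eta_0\in C_c^\infty(\{3<|x|<4\})$ is nonnegative and nonzero.

Take a radial $z_0\in W^{2,\infty}$, supported in $\{|x|<3\}$, with $\Delta z_0=1/\bar m$ for $|x|<2$. For $\kappa>0$ set $z=\kappa(T-t)z_0$ and $\hat u=\bar u-P_{\bar m}z$. Then $z$ is the adjoint state. For $|x|<2$ we have $g=-\kappa(T-t)$, and $\hat u$ is Lipschitz continuous there. Since $\bar q=z=0$ on $\operatorname{supp}\eta_0$, inequality (4.4) holds with equality. In both cases, (5.1) without the surface integral is the coercive form $\lambda\|\eta\|_Q^2+\|v\|_2^2$.

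We now examine $q=\bar q+\tau\eta_0$ for small $\tau>0$. Let $\underline v$ solve $2\partial_t\underline v-\Delta\underline v=\eta_0$ with zero initial and boundary values. Then $\partial_t\underline v\ge0$, and $\underline v\ge c_0>0$ on $[T/2,T]\times\{|x|\le2\}$.

As $\beta'\le2$, the function $\beta(\bar w+\tau\underline v)$ is a subsolution of the state equation. The operator $P_m^{-1}$ preserves nonnegativity: this is the maximum principle for smooth $m$, and follows for measurable $m$ by approximation and Proposition 3.1(ii). The duality argument in (3.2) therefore gives $w\ge\bar w+\tau\underline v$.

By convexity of $\beta$ we have $R\ge0$. Moreover, $R=(w-1)^+$ where $\bar w\le1$, and $R=0$ for $|x|\ge2$ if $\tau$ is small. Hence (4.3) and (3.1) give
$$j(q)-j(\bar q)\le c\tau^2-\frac{\kappa T^2}8\int_{\{|x|<2,\ \bar w\le1\}}(\bar w+c_0\tau-1)^+\,dx,$$
with $c$ independent of $\kappa$.

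In case (A), the integral is at least a positive multiple of $\tau^2$, so $\bar q$ is not a local solution for large $\kappa$. Assumption 4 holds, and the surface term in (5.1) is
$$-\frac\kappa2\int_I(T-t)\int_{|x|=1}\psi^2 .$$
By the trace theorem and Proposition 3.6(i), it is bounded in modulus by $c\kappa\|\eta\|_Q^2$. Theorem 4.7 thus gives quadratic growth for small $\kappa$.

In case (B), the integral is a positive multiple of $\tau^{3/2}$, so $\bar q$ is not a local solution for any $\kappa>0$. Here $K=[0,T]\times\{0\}$ and $\xi(\bar u)\equiv1$. The only part of Assumption 4 that fails is $\nabla\bar w\neq0$.

Finally, quadratic growth controls the effect of smoothing $\xi$. The result corresponds to [4, Theorem 5.2], but it measures the perturbation through $\Phi$ instead of $\xi$. It thus applies to the mollification of a discontinuous $\xi$ on the scale $\varepsilon$.

**Corollary 5.3.** *Let $\mu$ be symmetric, and let $\bar q$ satisfy Assumption 4 and Theorem 4.7(c). Let $\xi_\varepsilon\colon\mathbb R\to[\xi_\bullet,\xi^\bullet]$ be Borel functions whose Kirchhoff transforms satisfy $\|\Phi_\varepsilon-\Phi\|_\infty\le c\varepsilon$. For small $\varepsilon$, the problems with diffusivity $\xi_\varepsilon$ have local solutions $\bar q_\varepsilon$ with $\|\bar q_\varepsilon-\bar q\|_Q\le c\sqrt\varepsilon$.*

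*Proof.* Let $u$ and $u_\varepsilon$ be the two states of one control, and let $m$ be their secant coefficient for $\xi$. Then
$$(u-u_\varepsilon,P_m\varphi)=\big((\Phi_\varepsilon-\Phi)(u_\varepsilon),A\varphi\big)\qquad\forall\varphi\in\mathbb E .$$
Proposition 3.1(ii) gives $\|u-u_\varepsilon\|_2\le c\varepsilon$. Hence the reduced objectives satisfy $|j-j_\varepsilon|\le c\varepsilon$ on $Q_{ad}$.

Let $\bar q_\varepsilon$ minimize $j_\varepsilon$ over the admissible controls in the closed ball of Theorem 4.7(a). Then $\frac\delta2\|\bar q_\varepsilon-\bar q\|_Q^2\le j(\bar q_\varepsilon)-j(\bar q)\le2c\varepsilon$. For small $\varepsilon$, the control $\bar q_\varepsilon$ is interior to the ball and is thus a local solution. □

## Appendix A. Interior estimates with a measurable weight

Let $O\subset[0,T]\times\mathbb R^d$ be relatively open. Let $a$ be continuous, symmetric and positive definite on $O$, and let $b=b(y)$ be measurable with $\xi_\bullet\le1/b\le\xi^\bullet$. Put $L_\pm=\pm b\,\partial_t-a:\nabla^2$. We write $W^{2,1}_p$ for the usual parabolic Sobolev space.

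**Lemma A.1.** *Let $k\in W^{2,1}_{p_0,\rm loc}(O)$ for some $p_0>1$, and suppose that*
$$|L_+k|\le F(1+|k|+|\nabla k|),\qquad F\in\mathbb L(O),\qquad k=0\ \text{ on }O\cap\{t=0\}.$$

*(i) Then $k\in\mathbb W(O)$.*

*(ii) If $k$ and $F$ range over bounded subsets of $\mathbb L(O)$, then $k$ ranges over a bounded subset of $\mathbb W(O)$.*

*The same holds for $L_-$, with $t=T$ in place of $t=0$.*

*Proof.* By time reversal it suffices to treat $L_+$. Fix $(t_0,y_0)\in O$, an exponent $p\geq p_0$, and a small ball $\mathcal B$ centred at $y_0$. Let $a_0=a(t_0,y_0)$.

Apply Proposition 3.1(i) on $\mathcal B$, with Dirichlet conditions, $\mu=a_0$ and $m=1/b$. In this case $\mathcal D_p=W^{2,p}\cap W_0^{1,p}$ by [12, Theorem 9.15]. Thus $b\,\partial_t-a_0:\nabla^2$ is an isomorphism onto $L^p(I\times\mathcal B)$ from the functions in $W^{2,1}_p(I\times\mathcal B)$ that vanish on the parabolic boundary. The same is true for $p_0$.

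Both statements persist if $a_0$ is replaced by $a$ on a sufficiently small neighbourhood of $(t_0,y_0)$. Let $\zeta$ be a cut-off in this neighbourhood. By uniqueness for the exponent $p_0$,

$$\|\zeta^2k\|_{W^{2,1}_p}\le c\|L_+(\zeta^2k)\|_{L^p}\tag{A.1}$$

whenever the right-hand side is finite. On $\operatorname{supp}\zeta$ we have

$$|L_+(\zeta^2k)|\le c(1+F)(1+|k|+\zeta|\nabla k|).\tag{A.2}$$

(i) By the parabolic Sobolev embedding [16, Lemma II.3.3] and Hölder's inequality, the right-hand side of (A.2) lies in $L^p$ whenever $\frac1p>\frac1{p_0}-\frac1{d+2}$. Hence $k\in W^{2,1}_{p,\rm loc}(O)$ for these $p$. Iteration reaches every finite $p$.

(ii) Let $p\ge2$ and $\gamma=3p/2$, and take all norms over $\operatorname{supp}\zeta$. Integration by parts in space gives
$$\int|\zeta\nabla k|^\gamma\le c\int|k|\,|\zeta\nabla k|^{\gamma-2}\,|\zeta^2\nabla^2k|+c\int|k|\,|\zeta\nabla k|^{\gamma-1}.$$
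By Hölder's and Young's inequalities,
$$\|\zeta\nabla k\|_{L^\gamma}^2\le c\|k\|_{L^{3p}}\|\zeta^2\nabla^2k\|_{L^p}+c\|k\|_{L^\gamma}^2 .$$
Since $F$ and $k$ are bounded in $L^{3p}$, estimates (A.1) and (A.2) yield
$$\|\zeta^2\partial_tk\|_{L^p}+\|\zeta^2\nabla^2k\|_{L^p}\le c\big(1+\|\zeta\nabla k\|_{L^\gamma}\big)\le c\big(1+\|\zeta^2\nabla^2k\|_{L^p}^{1/2}\big).$$
The left-hand side is finite by (i), and is therefore bounded. A covering argument completes the proof. □
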